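# Robust Fused Huber Regression with Minimax Nonasymptotic Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a fixed design, errors with only $1+\delta$ moments, and a coefficient vector with $s$ nonzero entries and $k$ constant blocks. At confidence $1-e^{-t}$, Xin, Xie and Xiao bounded the error of fused lasso penalized Huber regression by $\sqrt s\,\{(t+\log p)/n\}^{\delta/(1+\delta)}$. Under their assumptions, we construct a two-stage convex estimator with error
$$\sqrt{k\log(ep/k)/n}+(t/n)^{\delta/(1+\delta)},$$
and we prove a matching minimax lower bound. The sparsity disappears from the rate, and the heavy-tail term is dimension free. We also sharpen the bound for their own estimator and, for symmetric errors, determine its effective dimension up to constants for every pattern of blocks.

## 1 Introduction

Predictors such as genomic positions or wavelengths come in a natural order, and neighboring predictors often have equal effects. The fused lasso of Tibshirani et al. [2] exploits this by penalizing both the coefficients and their differences. To allow heavy-tailed errors, Xin et al. [1] combined it with the adaptive Huber loss of Sun et al. [3]. Their Theorem 1 states that, with probability at least $1-e^{-t}$,
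$$\|\hat\beta-\beta^*\|_2\lesssim \nu\sqrt s\,(\bar t/n)^{\delta/(1+\delta)}\quad\text{if } n\gtrsim s^2\bar t,\qquad \bar t:=t+\log(ep),\tag{1}$$
where $\nu$ is the scale of the errors. This is the bound of [3] for the plain $\ell_1$ penalty, so it shows no benefit from fusion.

The benefit of fusion has mostly been studied with light-tailed noise. Dalalyan et al. [4], Ortelli & van de Geer [5] and Guntuboyina et al. [6] obtained fast rates for total variation denoising. For Gaussian measurements, Cai & Xu [7] showed that total variation minimization can require $\sqrt{pk}$ observations. Genzel et al. [8] reduced this to $k\log^2p$ for well separated jumps. For the penalty of [2], with Gaussian design and noise, Wang et al. [9] proved the squared error bound $\max(s,k)\log(p\vee n)/n$. Xu et al. [10] reached $k\log(1+p/k)/n$ by nonconvex projections, assuming restricted strong convexity and smoothness of the loss.

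For heavy tails, Tajdini et al. [11] recently established the minimax rate $\{(p+t)/n\}^{\delta/(1+\delta)}$ for dense coefficients and random designs, when the error law may depend on the covariates. They also noted that the dimension factors cancel in the lower bound of [3]. When the errors are independent of a random design, the Huber bias can be absorbed by an intercept (Wang et al. [12]) or removed by differencing (Pensia et al. [13]). Neither device suffices under the assumptions of [1], because the constant vector may lie in or near the span of the active columns.

In this paper we keep those assumptions and obtain three results.

1. With different tuning, the estimator of [1] has error $\lesssim\nu(\sqrt{sk}\,\bar t/n)^{\delta/(1+\delta)}$ (Theorem 1).
2. A two-stage convex estimator has error $\lesssim\nu\{\sqrt{k\log(ep/k)/n}+(t/n)^{\delta/(1+\delta)}\}$, and no estimator can guarantee a better rate (Theorems 2 and 3).
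3. The effective dimension of the fused lasso is the explicit quantity $d_F$ in (2). It can be polynomially larger than $k\log(ep/k)$, and no tuning avoids this (Theorems 1 and 4).

Several tools are borrowed. Interpolating dual vectors appear in [4, 5], the role of local extrema in [6], and Haar expansions for total variation in [7, 8]. The localization argument is that of [3, 14]. Our curvature bound applies Maurey's method at several levels, in the spirit of [15]. Treating the intercept with its own robustification parameter follows [12].

Section 2 defines the estimators and Section 3 states the theory. Section 4 discusses computation and Section 5 concludes. All proofs are in the Appendix.

**Notation.** We write $\|f\|_n=\|f\|_2/\sqrt n$ for $f\in\mathbb R^n$, and $\|u\|_{(s)}=\|u\|_2+\|u\|_1/\sqrt s$ for $u\in\mathbb R^p$. The indicator vector of $I$ is $\mathbf 1_I$. Constants $c,C,C_i$, and those hidden in $\lesssim$, depend at most on $c_0,\kappa_{low},\kappa_{up}$ of Condition 3.2.

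## 2 Estimation Method

Consider the model
$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n.$$
The rows $x_i\in\mathbb R^p$ of $X$ are deterministic, with mean $\bar x$. As in the proofs of [1], they are normalized by $\|x_i\|_\infty\le1$. Let $h_\tau$ be the Huber function, with $h_\tau(0)=0$ and derivative $\psi_\tau(x)=\operatorname{sgn}(x)\min(|x|,\tau)$. Put $\mathcal L_\tau(z)=n^{-1}\sum_ih_\tau(z_i)$ and $(D\beta)_j=\beta_{j+1}-\beta_j$.

Let $\mathcal S$ be the support of $\beta^*$, of size $1\le s<p$. The *blocks* of $\beta^*$ are the maximal intervals on which it is constant. Their lengths are $m_1,\dots,m_k$, and $k\le 2s+1$. A block is *extremal* if its value is above those of all adjacent blocks, or below all of them. Define
$$H=\sum_{j\text{ extremal}}\frac1{m_j},\qquad d_F=\sqrt{sH}\,\log\frac{ep}s+\sum_{j\text{ nonzero}}\log(em_j),\qquad d_I=k\log\frac{ep}k.\tag{2}$$
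Both $d_F$ and $d_I$ are at least $\log(ep)$. Since $H\le k$ and $\log(em)\le2\sqrt m$, we also have $d_F\le3\sqrt{sk}\log(ep/s)$.

We use two penalties. Let $L$ be the smallest of $1,2,4,\dots$ with $L\ge\sqrt{s/H}$. The *fused lasso penalty* is
$$R_F(\beta)=\sqrt{\log(ep/s)}\,\big(L^{-1/2}\|\beta\|_1+4L^{1/2}\|D\beta\|_1\big).$$
It is adapted to the single length $L$. The *interval penalty* treats all lengths at once:
$$R_I(\beta)=64\sqrt{\log(ep/k)}\;\Omega(\beta),\qquad \Omega(\beta)=\min\Big\{\sum_I\sqrt{|I|}\,|w_I|:\ \beta=\sum_Iw_I\mathbf 1_I\Big\},$$
where $I$ ranges over intervals. The norm $\Omega$ is an atomic norm [16], dual to the multiresolution norm; see [17]. Below, $(R,d)$ is either $(R_F,d_F)$ or $(R_I,d_I)$.

The *one-stage estimator* is any minimizer
$$\tilde\beta\in\arg\min_\beta\ \mathcal L_\tau(y-X\beta)+\lambda R(\beta)+\mu\|\beta\|_1.\tag{3}$$
For $R=R_F$, this is the estimator of [1] with particular values of $\tau,\lambda_1,\lambda_2$.

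The *two-stage estimator* uses $\tilde\beta$ only to estimate the scalar $\bar x^\top\beta^*$. Put
$$\hat m=\bar x^\top\tilde\beta+\frac1n\sum_i\psi_T(y_i-x_i^\top\tilde\beta),\qquad T=\nu(n/t)^{1/(1+\delta)},\qquad\omega=8Tt/n.$$
Then, with new values of $\tau,\lambda,\mu$, solve
$$(\hat\beta,\hat a)\in\arg\min\big\{\mathcal L_\tau(y-a\mathbf 1-X\beta)+\lambda R(\beta)+\mu\|\beta\|_1:\ |\bar x^\top\beta-\hat m|\le\omega\big\}.\tag{4}$$
Set $\hat\beta=0$ if the constraint is infeasible. The intercept absorbs the bias of a small $\tau$, and the constraint restores the information lost by adding the intercept.

## 3 Statistical Theory

Fix $t\ge1$. We impose two conditions.

**Condition 3.1 (Bounded Moment).** The errors are independent and centered, and $\mathbb E|\varepsilon_i|^{1+\delta}\le\nu^{1+\delta}$ for some $\delta\in(0,1]$.

As in [1], the case $\delta>1$ is handled by taking $\delta=1$.

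**Condition 3.2 (Restricted Eigenvalue).** There are $c_0>1$ and $\kappa_{low},\kappa_{up}>0$ such that
$$\kappa_{low}\|u\|_2^2\le\|Xu\|_n^2\le\kappa_{up}\|u\|_2^2\quad\text{whenever }\|u_{\mathcal S^c}\|_1\le c_0\|u_{\mathcal S}\|_1.$$

This follows from the condition $RE(m,c_0)$ of [1]. We do not need their localized eigenvalue condition or a nonsingular Gram matrix.

**Definition 1 (Haar Certificate).** Identify the index $j$ with $[j-1,j]$. A dyadic interval is a set $Q=[i2^l,(i+1)2^l]\subseteq[0,p]$ with integers $i,l\ge0$. If $|Q|\ge2$, its Haar vector $\chi_Q$ equals $|Q|^{-1/2}$ on the left half, $-|Q|^{-1/2}$ on the right half, and zero elsewhere.

For a power of two $L$, the *cells* are the maximal dyadic intervals of length at most $L$. Their normalized indicators and the $\chi_Q$ with $|Q|\le L$ form an orthonormal basis $\mathcal H_L$. We say that $R$ has a *certificate of size $d$* if there are $L$ and numbers $\theta_v\ge0$, $v\in\mathcal H_L$, such that
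$$\sum_ve^{-\theta_v^2}\le C_0d,\qquad R(\beta^*+u)-R(\beta^*)\ge|u|_\theta-C_0\sqrt d\,\|u\|_2\quad\text{for all }u.\tag{5}$$
Here $|u|_\theta=\sum_v\theta_v|\langle v,u\rangle|$, and $C_0$ is a sufficiently large absolute constant.

**Lemma 3.1.** *$R_F$ has a certificate of size $d_F$.*

**Lemma 3.2.** *$R_I$ has a certificate of size $d_I$.*

Neither lemma restricts the lengths of the blocks or the sizes of the jumps. We next specify two tunings, each with its own sample size requirement:
$$\begin{aligned}
\text{(A)}\quad&N=d+\sqrt s\,\bar t,&&\tau=\nu(n/N)^{1/(1+\delta)},&&n\ge c_4\{\sqrt s\,d+s\bar t\log^2(2s)\};\\
\text{(B)}\quad&N=d+t,&&\tau=c_1\nu,&&n\ge c_4\{sd+s\bar t\log^2(2s)\}.
\end{aligned}$$
In both cases set
$$V=n(\nu/\tau)^{1+\delta},\qquad r=\tau\sqrt{VN}/n,\qquad\lambda=c_2r/\sqrt N,\qquad\mu=c_3r/\sqrt s.$$
The constants $c_1,\dots,c_4$ depend only on $c_0,\kappa_{low},\kappa_{up}$, and $c_4$ is chosen last. Since $d\lesssim s\log(ep)$, both requirements follow from the condition $n\gtrsim s^2\bar t$ in (1).

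Note that $V=N$ under (A). Under either tuning,
$$N\ge d+t\ge\bar t,\qquad V\ge\bar t,\qquad VN\ge s\bar t^{\,2}.\tag{6}$$
Moreover, $V/n$ and $\sqrt s\,r/\tau$ can be made as small as needed by enlarging $c_1$ and $c_4$.

For $(u,a)\in\mathbb R^p\times\mathbb R$ write $\gamma=\|u\|_2+|a|$. Put $\eta=\sqrt{\kappa_{low}}/(4+2\sqrt{\kappa_{up}})$, and let $\mathcal K$ be the cone of pairs satisfying
$$\|u_{\mathcal S^c}\|_1\le c_0\|u_{\mathcal S}\|_1+\eta\sqrt s\,\gamma,\qquad\min\{|a|,|\bar x^\top u|\}\le\eta\gamma.\tag{7}$$
The first inequality alone gives
$$\|u\|_1+|a|\le(c_0+2)\sqrt s\,\gamma.\tag{8}$$

**Lemma 3.3.** *Under Condition 3.2, $\|Xu\|_n\le2\sqrt{\kappa_{up}}\|u\|_{(s)}$ for all $u$, and $\|Xu+a\mathbf 1\|_n\ge\sqrt{\kappa_{low}}\,\gamma/6$ on $\mathcal K$.*

In the next two lemmas, assume Condition 3.2 and either tuning. Let $\varepsilon_i'$ be independent variables with
$$\mathbb E|\varepsilon_i'|^{1+\delta}\le(2\nu)^{1+\delta},\qquad|\mathbb E\psi_\tau(\varepsilon_i')|\le r.\tag{9}$$
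For $f=Xu+a\mathbf 1$, define the score and the Bregman divergence by
$$\mathcal G(u,a)=\frac1n\sum_i\psi_\tau(\varepsilon_i')f_i,\qquad\mathcal B(u,a)=\mathcal L_\tau(\varepsilon'-f)-\mathcal L_\tau(\varepsilon')+\mathcal G(u,a)\ge0.$$

**Lemma 3.4 (Score Bound).** *There is $C_1$, depending only on $\kappa_{up}$, such that with probability at least $1-3e^{-t}$,*
$$\mathcal G(u,a)\le C_1r\big(\|u\|_{(s)}+|a|+N^{-1/2}|u|_\theta\big)\quad\text{for all }(u,a).$$

**Lemma 3.5 (Restricted Strong Convexity).** *With probability at least $1-e^{-t}$, we have $\mathcal B(u,a)\ge\kappa_{low}\gamma^2/144$ for all $(u,a)\in\mathcal K$ with $(c_0+2)\sqrt s\,\gamma\le\tau/2$.*

We can now state the main results. By Lemma 3.3, a bound in $\|\cdot\|_{(s)}$ controls the prediction error as well as the $\ell_2$ and $\ell_1$ errors.

**Theorem 1 (One Stage).** *Assume Conditions 3.1 and 3.2. Each of the following holds with probability at least $1-4e^{-t}$.*

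*(i) Under tuning (A),*
$$\|\tilde\beta-\beta^*\|_{(s)}\le C\nu\Big(\frac{d+\sqrt s\,\bar t}{n}\Big)^{\delta/(1+\delta)}.$$

*(ii) Under tuning (B), if the errors are symmetric, $\|\tilde\beta-\beta^*\|_{(s)}\le C\nu\sqrt{(d+t)/n}$.*

**Theorem 2 (Two Stages).** *Assume Conditions 3.1 and 3.2, and let the errors be identically distributed, as in the model of [1]. Use tuning (A) in (3) and tuning (B) in (4). Then, with probability at least $1-11e^{-t}$,*
$$\|\hat\beta-\beta^*\|_{(s)}\le C\nu\Big\{\sqrt{\frac dn}+\Big(\frac tn\Big)^{\delta/(1+\delta)}\Big\}.$$
*In particular, the interval penalty gives this bound with $d=k\log(ep/k)$.*

Up to constants, these bounds never exceed (1). For example, let $k$ be bounded and $t\asymp\log p$. Omitting $\nu$ and constants, the comparison is as follows.

| Result | Error | Sample size |
|---|---|---|
| [1, Theorem 1] | $\sqrt s\,(\log p/n)^{\delta/(1+\delta)}$ | $s^2\log p$ |
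| Theorem 1(i), same estimator | $(\sqrt s\log p/n)^{\delta/(1+\delta)}$ | $s\log^2(2s)\log p$ |
| Theorem 2, interval penalty | $(\log p/n)^{\delta/(1+\delta)}$ | $s\log^2(2s)\log p$ |

For $R_I$, the proofs use only that $\mathcal S$ contains the support and that there are at most $k$ blocks. Let $\Theta(s,k)$ be the class of vectors with at most $s$ nonzero entries and at most $k$ blocks. If Condition 3.2 holds for every $\mathcal S$ of size $s$, Theorem 2 therefore holds throughout $\Theta(s,k)$ with one tuning. This rate is optimal.

**Theorem 3 (Minimax Lower Bound).** *Let Condition 3.2 hold for every set of size $s$, and let one column of $X$ equal $\mathbf 1$. Let $3\le k\le\min(2s+1,p)$ and $2\le t\le n$. For every estimator $\check\beta$ there are $\beta^*\in\Theta(s,k)$ and i.i.d. errors satisfying Condition 3.1 such that*
$$\mathbb P\Big[\|\check\beta-\beta^*\|_2\ge c\nu\Big\{\sqrt{\frac{k\log(ep/k)}n}+\Big(\frac tn\Big)^{\delta/(1+\delta)}\Big\}\Big]>e^{-t}.$$

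Any sign matrix satisfying the eigenvalue condition yields such a design, since multiplying each row by its first entry preserves the Gram matrix. Our last result shows that $d_F$ cannot be improved for the estimator of [1].

**Theorem 4 (Sharpness of $d_F$).** *Let Condition 3.2 hold for every set of size $s$, and let $n\ge sd_F$. Let the errors be i.i.d. uniform on $\{-\nu,\nu\}$. Suppose the nonzero entries of $\beta^*$ and $D\beta^*$ are at least $\nu\sqrt{d_F/n}$ in absolute value. With probability at least $c$, simultaneously for all $\tau>0$ and $\lambda_1,\lambda_2\ge0$, every minimizer $\check\beta$ of*
$$\mathcal L_\tau(y-X\beta)+\lambda_1\|\beta\|_1+\lambda_2\|D\beta\|_1$$
*satisfies $\|\check\beta-\beta^*\|_2+\|X(\check\beta-\beta^*)\|_n\ge c\nu\sqrt{d_F/n}$.*

This matches Theorem 1(ii) for every pattern of blocks. It applies to the $\ell_2$ error alone when $X^\top X/n$ has bounded operator norm.

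If all extremal blocks have length $\gtrsim s/k$, then $d_F\lesssim d_I$, and the fused lasso penalty suffices in Theorem 2. In contrast, one long plateau and one isolated nonzero entry give $d_F\ge\sqrt s\log(ep/s)$, while $d_I\asymp\log p$.

## 4 Numerical Algorithm

Since $h_\tau(x)=\min_z\{(x-z)^2/2+\tau|z|\}$, both stages are convex quadratic programs. For $R_F$, problem (3) is solved by the ADMM of [1] without change. For $R_I$, substitute $\beta=\sum_Iw_I\mathbf 1_I$ and minimize over $w$, so that $\Omega$ becomes a weighted $\ell_1$ norm. This program has $O(n+p^2)$ variables and constraints, and can be solved to a prescribed accuracy in polynomial time. Problem (4) adds one variable and two linear inequalities. We report no numerical experiments.

## 5 Conclusion

In the model of [1], the optimal error depends on the number of blocks rather than the sparsity, and infinite variance costs only as much as estimating one mean. The fused lasso captures part of this gain, measured by $d_F$. The two-stage estimator with the interval penalty captures all of it.

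Two limitations remain. First, unlike the tuning in [1], ours uses structural information: $s$ and $k$ for $R_I$, or $s$, $H$ and $d_F$ for $R_F$, together with the eigenvalue constants. Second, we have not shown that the term $\sqrt s\,\bar t$ in Theorem 1(i) is necessary for asymmetric errors that are not identically distributed.

## Appendix A

We use the following standard results. The constants in them are absolute.

- **Bernstein.** A sum of independent centered variables, each bounded by $B$ and with total variance at most $\sigma^2$, exceeds $\sigma\sqrt{2x}+Bx/3$ in absolute value with probability at most $2e^{-x}$.
- **Talagrand** [18]. If $Z$ is the supremum of a separable symmetric family of such sums, then $\mathbb P\{Z>2\mathbb EZ+C(\sigma\sqrt x+Bx)\}\le e^{-x}$.
- **Chernoff.** For independent Bernoulli variables, $\mathbb P\{\sum\zeta_i>2\sum\mathbb E\zeta_i+x\}\le e^{-x}$.
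- **Varshamov–Gilbert** [19, Lemmas 4.7 and 4.10]. The cube $\{0,1\}^M$ contains at least $\max(2,e^{cM})$ points at mutual Hamming distance at least $M/8$. For $1\le a\le b$, there are at least $\max(2,e^{ca\log(eb/a)})$ unit $a$-sparse vectors in $\mathbb R^b$ at mutual distance at least $1/2$.
- **Bernoulli minoration** [20, Chapter 5]. Let $z_1,\dots,z_M$ have mutual $\ell_2$ distances at least $A$, and let $\|z_j\|_\infty\le B$. For a vector $\sigma$ of independent uniform signs, $\mathbb E\max_j\langle\sigma,z_j\rangle\ge c\min(A\sqrt{\log M},A^2/B)$.

### A.1 Preliminary Results

Let $J\subseteq\{0,\dots,p\}$ be the set of block endpoints, and let $\rho(x)=\operatorname{dist}(x,J)$. For a function $W$ on $[0,p]$, write $(\nabla W)_j=W(j)-W(j-1)$. Let $\Lambda_Q$ be the tent function on $Q$ of height $\sqrt{|Q|}/2$, so that $\nabla\Lambda_Q=\chi_Q$. For $M\ge1$ put
$$b_Q=\Big\lfloor\frac{\min_Q\rho}{|Q|}\Big\rfloor^{1/4},\qquad\rho_j=\min\{\rho(j-1),\rho(j)\},\qquad\Sigma(M)=\sum_{j=1}^k\log\{e\min(m_j,M)\}.$$
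We claim that
$$\sum_{|Q|\le M}e^{-b_Q^2}\le C\Sigma(M),\qquad\sum_{j:\rho_j<M}\frac1{1+\rho_j}\le C\Sigma(M),\tag{A1}$$
$$\Big|\sum_Qw_Q\Lambda_Q(x)\Big|\le4\sqrt{\rho(x)}\quad\text{whenever }|w_Q|\le b_Q.\tag{A2}$$

If $|Q|=h$ and $x\in Q$, then $\rho(x)/h\le b_Q^4+2$. Hence $e^{-b_Q^2}\le Ch^{-1}\int_Q(1+\rho/h)^{-2}$. The integral of $h^{-1}(1+\rho/h)^{-2}$ over block $j$ is at most $\min(m_j/h,2)$. Summing over dyadic $h\le M$ gives the first bound in (A1). The second holds because $\rho_j$ takes each integer value at most twice in a block.

In (A2), only lengths $h\le\rho(x)$ contribute, and each contributes at most $\frac12\{\rho(x)h\}^{1/4}$. Summing this geometric series proves the claim.

Finally, let $\mathcal E$ be the set of nonzero extremal blocks. By Cauchy–Schwarz, $1\le|\mathcal E|\le\sqrt{sH}$. Every maximal run of nonzero blocks contains a member of $\mathcal E$, namely a block of largest absolute value. So there are at most $|\mathcal E|$ runs, at most $2|\mathcal E|$ zero blocks, and at most $3\sqrt{sH}$ extremal blocks.

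### A.2 Proof of Lemma 3.1

Write $\ell=\log(ep/s)$ and $K=4\sqrt{\ell L}$. Since $H\le3s$, we have $s/L\le\sqrt{sH}$ and $LH\le2\sqrt{sH}$. Thus
$$|\mathcal E|\log(e\ell L)\le\sum_{j\in\mathcal E}\{\log(em_j)+\ell L/m_j\}\le2d_F.$$
By the count of zero blocks, $\Sigma(\ell L)\le5d_F$. Also $\log_2L\le3d_F$.

On $\mathcal H_L$, give $\chi_Q$ the threshold $\theta_Q=\min\{b_Q,\sqrt\ell\,(L/|Q|)^{1/4}\}$. Give the threshold $\sqrt\ell$ to cells of length $L$ containing no index of $\mathcal S$, and zero to the other cells.

At most $\log_2L$ cells are shorter than $L$, and at most $s/L+2|\mathcal E|$ full cells meet $\mathcal S$. Hence, using $\ell\ge1$ and $pe^{-\ell}\le s$,
$$\sum_ve^{-\theta_v^2}\le C\Sigma(L)+\frac pL\sum_{i\ge0}2^ie^{-\ell2^{i/2}}+\frac pLe^{-\ell}+\log_2L+\frac sL+2|\mathcal E|\le Cd_F.$$

For the second part of (5), prescribe $\phi_0(0)=\phi_0(p)=0$ and $\phi_0(j)=K\operatorname{sgn}(\beta_j^*-\beta_{j+1}^*)$ at the jumps, and interpolate linearly. Summation by parts shows that $\nabla W$ is a subgradient of $K\|D\cdot\|_1$ at $\beta^*$ whenever $|W|\le K$ and $W=\phi_0$ on $J$. The function $\phi_0$ is constant on nonextremal blocks, so $\|\nabla\phi_0\|_2^2\le4K^2H\le Cd_F$.

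Let $G=4\sqrt{\min(\rho,\ell L)}$, and let $\phi$ be $\phi_0$ clipped to $[-(K-G),K-G]$. Coordinatewise, $|\nabla\phi|\le|\nabla\phi_0|+|\nabla G|$. Also $|(\nabla G)_j|\le4(1+\rho_j)^{-1/2}$, and $(\nabla G)_j=0$ if $\rho_j\ge\ell L$. So (A1) gives $\|\nabla\phi\|_2^2\le Cd_F$.

Given $u$, put $B=\sum_{|Q|\le L}\theta_Q\operatorname{sgn}\langle\chi_Q,u\rangle\Lambda_Q$. Summing over dyadic lengths gives $|B|\le\frac12\sqrt\ell\sum_{h\le L}(Lh)^{1/4}\le K$. Together with (A2), this gives $|B|\le G$. Therefore $W=\phi+B$ is admissible, and
$$K\|D(\beta^*+u)\|_1-K\|D\beta^*\|_1\ge\sum_Q\theta_Q|\langle\chi_Q,u\rangle|-C\sqrt{d_F}\|u\|_2.$$
The $\ell_1$ part of $R_F$ increases by at least $\sqrt{\ell/L}\,\|u_{\mathcal S^c}\|_1-\sqrt{\ell s/L}\,\|u\|_2$. The first term dominates the contribution of the cells to $|u|_\theta$, and $\ell s/L\le d_F$. Adding the two bounds proves (5). ∎

### A.3 Proof of Lemma 3.2

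Write $\ell=\log(ep/k)$ and use $\mathcal H_L$ with $p<L\le2p$. Give the cells threshold zero, and give $\chi_Q$ the threshold $\theta_Q=\min(b_Q,\sqrt\ell)$. By concavity, $\Sigma(p)\le k\ell$. Hence
$$\sum_ve^{-\theta_v^2}\le\log_2(2p)+C\Sigma(p)+pe^{-\ell}\le Cd_I.$$

Call $W$ *admissible* if $|W(x)-W(y)|\le\sqrt{|x-y|}$ on $\{0,\dots,p\}$. Linear programming duality gives $\Omega(\beta)=\max\langle\nabla W,\beta\rangle$ over admissible $W$. Let $\phi$ be a maximizer for $\beta^*$. The pairing with $\beta^*$ depends only on the values on $J$. Thus every admissible $W$ that equals $\phi$ on $J$ gives a subgradient $\nabla W$ of $\Omega$ at $\beta^*$. We combine two extensions of $\phi|_J$.

The first is the linear interpolant $\phi_0$. Its slope on block $j$ is at most $m_j^{-1/2}$ in absolute value, so $\|\nabla\phi_0\|_2^2\le k$ and admissibility holds within blocks. For $x\le y$ in two different blocks, the functions $\sqrt{y-x}\pm\{\phi_0(y)-\phi_0(x)\}$ are concave on the product of those blocks and nonnegative at its corners. Hence $\phi_0$ is admissible.

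The second is the average $\phi_1=(\phi^++\phi^-)/2$ of the McShane–Whitney extensions
$$\phi^+(x)=\min_{z\in J}\{\phi(z)+\sqrt{|x-z|}\},\qquad\phi^-(x)=\max_{z\in J}\{\phi(z)-\sqrt{|x-z|}\}.$$
Let $h=|x-y|$. To bound $\phi_1(x)-\phi_1(y)$, use an optimal $z$ for $\phi^+(y)$ and an optimal $z$ for $\phi^-(x)$. Since $\sqrt{w+h}-\sqrt w$ decreases in $w$, symmetry in $x,y$ gives
$$|\phi_1(x)-\phi_1(y)|\le\frac12\sum_{z\in\{x,y\}}\big\{\sqrt{\rho(z)+h}-\sqrt{\rho(z)}\big\}.\tag{A3}$$
So $\phi_1$ is admissible, and $\|\nabla\phi_1\|_2^2\le\sum_j(1+\rho_j)^{-1}\le Ck\ell$.

Given $u$, put $B=\sum_Q\theta_Q\operatorname{sgn}\langle\chi_Q,u\rangle\Lambda_Q$. The tents of length $h'$ contribute at most $\sqrt\ell\min(\sqrt{h'},h/\sqrt{h'})$ to $|B(x)-B(y)|$. Summing over $h'$ gives $|B(x)-B(y)|\le7\sqrt{\ell h}$. Define
$$W=(1-\epsilon)\phi_0+\epsilon\phi_1+\frac{B}{64\sqrt\ell},\qquad\epsilon=\frac1{2\sqrt\ell}\le\frac12.$$
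By (A2), $W=\phi$ on $J$. We check admissibility in two cases.

*Case 1: $h\le\max\{\rho(x),\rho(y)\}$.* The points lie in one block of length at least $2h$, so $|\phi_0(x)-\phi_0(y)|\le\frac34\sqrt h$. Thus $|W(x)-W(y)|\le(\frac78+\frac7{64})\sqrt h\le\sqrt h$.

*Case 2: $h>\max\{\rho(x),\rho(y)\}$.* Put $g=\sqrt{\rho(x)}+\sqrt{\rho(y)}$. For $w\le h$ we have $\sqrt{w+h}\le\sqrt h+\frac12\sqrt w$, so the right side of (A3) is at most $\sqrt h-g/4$. By (A2),
$$|W(x)-W(y)|\le\sqrt h-\epsilon g/4+\epsilon g/8\le\sqrt h.$$

Consequently,
$$R_I(\beta^*+u)-R_I(\beta^*)\ge64\sqrt\ell\,\langle\nabla W,u\rangle\ge|u|_\theta-\big(64\sqrt{k\ell}+32\|\nabla\phi_1\|_2\big)\|u\|_2,$$
which proves (5). ∎

### A.4 Proof of Lemma 3.3

Let $z$ be supported on $\mathcal S$, with entries $\pm s^{-1/2}$ chosen so that $z_ju_j\ge0$. Then $\|Xz\|_n\le\sqrt{\kappa_{up}}$. For $b\ge0$,
$$\|(u+bz)_{\mathcal S}\|_1=\|u_{\mathcal S}\|_1+b\sqrt s,\qquad\|u\|_2\le\|u+bz\|_2\le\|u\|_2+b.$$
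With $b=\|u\|_1/\sqrt s$, Condition 3.2 applies to $u+bz$. This gives $\|Xu\|_n\le\sqrt{\kappa_{up}}(\|u\|_2+2b)$, proving the first claim.

On $\mathcal K$, the condition applies with $b=\eta\gamma$, so $\|Xu\|_n\ge\sqrt{\kappa_{low}}\|u\|_2-\sqrt{\kappa_{up}}\eta\gamma$. Let $f=Xu+a\mathbf 1$. Since $|a+\bar x^\top u|\le\|f\|_n$, (7) gives $|a|\le\|f\|_n+\eta\gamma$. Also $\|Xu\|_n\le\|f\|_n+|a|$, and $\kappa_{low}\le1$ by the normalization of $X$. Therefore
$$\sqrt{\kappa_{low}}\,\gamma\le3\|f\|_n+(2+\sqrt{\kappa_{up}})\eta\gamma=3\|f\|_n+\sqrt{\kappa_{low}}\,\gamma/2.\qquad∎$$

### A.5 Proof of Lemma 3.4

By (9) and Lemma 3.3, $|\mathbb E\mathcal G(u,a)|\le Cr(\|u\|_{(s)}+|a|)$. Put $\xi_i=\{\psi_\tau(\varepsilon_i')-\mathbb E\psi_\tau(\varepsilon_i')\}/\tau$. Then $|\xi_i|\le2$ and $\mathbb E\xi_i^2\le4V/n$. Bernstein's inequality and (6) give $|\sum_i\xi_i|\le C\sqrt{VN}$ with probability at least $1-2e^{-t}$. This handles the term in $a$.

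Let $g=\sum_i\xi_ix_i$, and let $Z$ be the supremum of $\langle g,u\rangle$ over
$$U=\{u:\ \|u\|_{(s)}+N^{-1/2}|u|_\theta\le1\}.$$
It remains to show that $Z\le C\sqrt{VN}$ with probability at least $1-e^{-t}$. For any $u$, the variance of $\langle g,u\rangle$ is at most $CV\|u\|_{(s)}^2$, and its summands are bounded by $2\|u\|_1$. Talagrand's inequality gives $Z\le2\mathbb EZ+C(\sqrt{Vt}+\sqrt s\,t)$ with the required probability. By (6), it suffices to prove $\mathbb EZ\le C\sqrt{VN}$.

Let $h$ be the largest power of two not exceeding $\max(1,s\bar t/N)$. By (6),
$$h\le s,\qquad h\bar t\le V,\qquad h\ge s\bar t/(2N).$$
For a unit vector $v$ with at most $h$ nonzero entries, Bernstein's inequality yields
$$\mathbb P\big\{|\langle g,v\rangle|>C'\sqrt V(\sqrt x+x/\sqrt{\bar t})\big\}\le2e^{-x}.\tag{A4}$$

Call $v\in\mathcal H_L$ *short* if it has at most $h$ nonzero entries, and put $\vartheta_v=\min(\theta_v,\sqrt{\bar t})$. For $x=\vartheta_v^2+y$ we have $\sqrt x+x/\sqrt{\bar t}\le2\vartheta_v+\sqrt y+y$. Integrating (A4) over $y\ge0$ gives, for short $v$,
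$$\mathbb E\big(|\langle g,v\rangle|-2C'\sqrt V\vartheta_v\big)_+^2\le CVe^{-\vartheta_v^2}.$$
Moreover $\sum_ve^{-\vartheta_v^2}\le C_0d+1$. By Cauchy–Schwarz,
$$\mathbb E\sup_{u\in U}\sum_{v\text{ short}}\langle g,v\rangle\langle v,u\rangle\le2C'\sqrt{VN}+C\sqrt{Vd}.$$

Let $P$ be the projection onto the span of the remaining basis vectors. It averages over dyadic intervals of length $h$ inside cells longer than $h$, and vanishes elsewhere. Apply (A4) and a union bound to the normalized indicators of those intervals. This gives
$$\mathbb E\|Pg\|_\infty\le C\sqrt{V\bar t/h}\le C\sqrt{2VN/s}.$$
Since $\|u\|_1\le\sqrt s$ on $U$, this part also contributes at most $C\sqrt{VN}$. ∎

### A.6 Proof of Lemma 3.5

Let $\zeta_i=\mathbf 1\{|\varepsilon_i'|>\tau/2\}$ and $z_i=(x_i,1)$. Let $q\in(0,1)$ be a small constant, fixed below. By the choice of $c_1$ and $c_4$, we have $\mathbb E\zeta_i\le16V/n\le q$. We first show that, with probability at least $1-e^{-t}$,
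$$\sum_i\zeta_i(z_i^\top v)^2\le Cq\Big\{n+\sum_i(z_i^\top v)^2\Big\}\quad\text{for all }\|v\|_1\le\sqrt s,\tag{A5}$$
where $C$ is absolute.

For $h=1,2,4,\ldots\le\sqrt s$, put $M_h=\lceil32sh^{-2}\log(2s/q)\rceil$. Let $\mathcal V_h$ be the set of averages of $M_h$ vectors from $\{0,\pm\sqrt s\,\mathbf e_1,\dots,\pm\sqrt s\,\mathbf e_{p+1}\}$. Then $|\mathcal V_h|\le(2p+3)^{M_h}$. For $v'\in\mathcal V_h$ define
$$I_h(v')=\{i:\ 3h/4\le|z_i^\top v'|\le9h/4\},\qquad y_h=M_h\{\log(2p+3)+t\}.$$
There are at most $s$ values of $h$, and $e^{-M_ht}\le e^{-t}/(2s)$. By Chernoff's inequality and a union bound, with probability at least $1-e^{-t}$,
$$\sum_i\zeta_i\le2qn+t+1,\qquad\sum_{i\in I_h(v')}\zeta_i\le2q|I_h(v')|+y_h\quad\text{for all }h,v'.$$

Fix $v$ and $h$. Draw $M_h$ atoms independently with mean $v$, and let $v'$ be their average. Hoeffding's inequality gives $\mathbb P\{|z_i^\top(v'-v)|>h/4\}\le q/s$ for each $i$. Hence some $v'\in\mathcal V_h$ has at most $qn/s$ such exceptional indices. Apart from these indices,
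$$\{i:h\le|z_i^\top v|<2h\}\subseteq I_h(v')\subseteq A_h:=\{i:h/2\le|z_i^\top v|\le5h/2\}.$$
It follows that
$$\sum_i\zeta_i(z_i^\top v)^2\le2qn+t+1+\sum_h4h^2\big(2q|A_h|+3qn/s+y_h\big).$$
Here $\sum_hh^2|A_h|\le C\sum_i(z_i^\top v)^2$ and $\sum_hh^2\le2s$. For large $c_4$,
$$t+1+\sum_hh^2y_h\le Cs\bar t\log(2s)\log(2s/q)\le qn.$$
This proves (A5).

Now take a nonzero pair as in the lemma, and put $f=Xu+a\mathbf 1$. By (8), we may apply (A5) to $v=(u,a)/\{(c_0+2)\gamma\}$. By Lemma 3.3, for small enough $q$,
$$n^{-1}\sum_i\zeta_if_i^2\le Cq\{(c_0+2)^2\gamma^2+\|f\|_n^2\}\le\|f\|_n^2/2.$$
Also $\|f\|_\infty\le\tau/2$. So the $i$th Bregman term equals $f_i^2/2$ when $\zeta_i=0$, and is nonnegative otherwise. Thus $\mathcal B(u,a)\ge\|f\|_n^2/4\ge\kappa_{low}\gamma^2/144$. ∎

### A.7 Proof of Theorem 1

Let $\varepsilon'$ satisfy (9), and work on the events of Lemmas 3.4 and 3.5. Define
$$\Phi(u,a)=\mathcal L_\tau(\varepsilon'-Xu-a\mathbf 1)+\lambda R(\beta^*+u)+\mu\|\beta^*+u\|_1.$$

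*Claim.* If $\Phi(u,a)\le\Phi(0,0)$, then $\|u\|_{(s)}\le C\gamma$. If in addition $\min\{|a|,|\bar x^\top u|\}\le\eta\gamma$, then $\gamma\le Cr$.

Take $c_2=C_1$. When (5) and Lemma 3.4 are combined, the terms in $|u|_\theta$ cancel. Using $d\le N$, we obtain
$$\mathcal B(u,a)+\frac{(c_3-C_1)r}{\sqrt s}\|u_{\mathcal S^c}\|_1\le\frac{(c_3+C_1)r}{\sqrt s}\|u_{\mathcal S}\|_1+C_1(1+C_0)r\gamma.$$
Since $c_0>1$, we can choose $c_3$ with $c_3+C_1\le c_0(c_3-C_1)$ and $C_1(1+C_0)\le\eta(c_3-C_1)$. Then the first inequality in (7) holds, and (8) gives the first assertion. We also obtain $\mathcal B(u,a)\le C_2r\gamma$.

Under the additional hypothesis, $(u,a)\in\mathcal K$. Suppose $\gamma>\gamma_0:=288C_2r/\kappa_{low}$, and shrink the pair to size $\gamma_0$. It stays in $\mathcal K$, and by convexity it still satisfies $\Phi\le\Phi(0,0)$. For large $c_4$ we have $(c_0+2)\sqrt s\,\gamma_0\le\tau/2$. Lemma 3.5 then gives $\kappa_{low}\gamma_0^2/144\le C_2r\gamma_0$, a contradiction. The claim follows.

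Apply the claim with $\varepsilon'=\varepsilon$ and $(u,a)=(\tilde\beta-\beta^*,0)$. Under (A), centering gives
$$|\mathbb E\psi_\tau(\varepsilon_i)|\le\nu^{1+\delta}\tau^{-\delta}=r=\nu(N/n)^{\delta/(1+\delta)}.$$
Under (B), symmetry gives $\mathbb E\psi_\tau(\varepsilon_i)=0$, and $r\le C\nu\sqrt{N/n}$. So (9) holds in both cases, and both bounds follow. ∎

### A.8 Proof of Theorem 2

*(i) The constraint contains $\beta^*$.* Let $f=X(\tilde\beta-\beta^*)$. With the values of tuning (A), Theorem 1(i) gives $\|f\|_\infty\le C\sqrt s\,r\le\tau/2\le T/2$, outside an event of probability $4e^{-t}$. We have
$$\hat m-\bar x^\top\beta^*=\frac1n\sum_i\{f_i+\psi_T(\varepsilon_i-f_i)\}.$$
The $i$th summand equals $\psi_T(\varepsilon_i)$ if $|\varepsilon_i|\le T/2$. Otherwise it differs from $\psi_T(\varepsilon_i)$ by at most $|f_i|\le T/2$. This comparison is deterministic, so no sample splitting is needed.

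The number of indices with $|\varepsilon_i|>T/2$ has mean at most $4t$. It is therefore at most $9t$ with probability at least $1-e^{-t}$. The sum $\sum_i\psi_T(\varepsilon_i)/T$ has mean at most $t$ in absolute value and variance at most $t$. By Bernstein's inequality, its absolute value is at most $3.1t$ with probability at least $1-2e^{-t}$. Altogether,
$$|\hat m-\bar x^\top\beta^*|\le7.6\,Tt/n\le\omega$$
with probability at least $1-7e^{-t}$.

*(ii) The second stage.* Now use tuning (B), with $c_1\ge1$. Since $\psi_\tau$ is 1-Lipschitz, $|\mathbb E\psi_\tau(\varepsilon_1-a)+a|\le\nu$ for $|a|\le\nu$. By continuity, some $\alpha\in[-\nu,\nu]$ satisfies $\mathbb E\psi_\tau(\varepsilon_1-\alpha)=0$. The errors are identically distributed, so $\varepsilon_i'=\varepsilon_i-\alpha$ satisfy (9).

On the event in (i), the pair $(\beta^*,\alpha)$ is feasible in (4). Hence $(u,a)=(\hat\beta-\beta^*,\hat a-\alpha)$ satisfies $\Phi(u,a)\le\Phi(0,0)$ and $|\bar x^\top u|\le2\omega$. The claim in A.7 holds outside a further event of probability $4e^{-t}$. Either $\gamma\le2\omega/\eta$, or its additional hypothesis holds and $\gamma\le Cr$. Thus $\|u\|_{(s)}\le C(r+\omega)$.

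Finally, $r\le C\nu\sqrt{(d+t)/n}$ and $\omega=8\nu(t/n)^{\delta/(1+\delta)}$. Since $t\le n$, we have $\sqrt{t/n}\le(t/n)^{\delta/(1+\delta)}$, and the theorem follows. ∎

### A.9 Proof of Theorem 3

It suffices to prove the bound for each of the two terms separately.

Let $k'=\lfloor(k-1)/2\rfloor$. Every $k'$-sparse vector belongs to $\Theta(s,k)$. Take a Varshamov–Gilbert family of $M\ge2$ such unit vectors, with $\log M\ge ck\log(ep/k)$. Multiply them by $b=\nu\sqrt{\log M/(50\kappa_{up}n)}$ and add the zero vector. With $\mathcal N(0,\nu^2)$ errors, each Kullback–Leibler divergence from the zero hypothesis is at most $0.01\log M$. Fano's inequality in the form [21, Theorem 2.5] shows that, under some hypothesis, the error is at least $b/4$ with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(0.98-\sqrt{0.02/\log M}\Big)>\frac14>e^{-t}.$$

For the second term we use the two-point construction of [22]. Let column $j$ equal $\mathbf 1$, and put $\pi=t/(4n)$ and $b=\nu\pi^{-1/(1+\delta)}/2$. Under hypothesis $\pm$, the $y_i$ are independent, equal to $\pm b$ with probability $\pi$, and zero otherwise. This is the model with $\beta^*=\pm\pi b\,\mathbf e_j$ and i.i.d. errors satisfying Condition 3.1.

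Under both hypotheses, $y=0$ with probability $(1-\pi)^n\ge e^{-t/2}$. Hence, under one of them, the error is at least $\pi b\ge\frac\nu4(t/n)^{\delta/(1+\delta)}$ with probability at least $e^{-t/2}/2>e^{-t}$. ∎

### A.10 Proof of Theorem 4

Let $F_1$ and $F_2$ be the directional derivatives of $\|\cdot\|_1$ and $\|D\cdot\|_1$ at $\beta^*$. Both are sublinear. Let $U$ be the set of $s$-sparse vectors with $\|u\|_2\le1$ and $F_2(u)\le2\sqrt H$.

*(i) A translate of $U$ consists of descent directions for both penalties.* Put $v_1=-\operatorname{sgn}(\beta^*)/\sqrt s$. Then $F_1(v_1)=-\sqrt s$. Also $F_2(v_1)\le0$, because soft thresholding does not increase total variation.

Let $v_2$ equal $-1/(m_j\sqrt H)$ on blocks that are local maxima, $1/(m_j\sqrt H)$ on local minima, and zero elsewhere. Then $\|v_2\|_2=1$ and $F_2(v_2)\le-\sqrt H$. By A.1, $\|v_2\|_1\le3\sqrt s$. With $u_0=7v_1+2v_2$, every $w\in u_0+U$ therefore satisfies
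$$F_1(w)\le0,\qquad F_2(w)\le0,\qquad\|Xw\|_n\le C.\tag{A6}$$

*(ii) $U$ contains a $c$-separated set $\mathcal P$ with $\log|\mathcal P|\asymp d_F$.* We give two constructions.

First let $l=\lceil\sqrt{s/H}\rceil\le s$, $a=\lfloor s/l\rfloor$ and $b=\lfloor p/l\rfloor$. Then $a\ge\sqrt{sH}/4$ and $b/a\ge\max\{1,p/(2s)\}$. Use the $a$-sparse Varshamov–Gilbert vectors as coefficients of the normalized indicators of $b$ disjoint intervals of length $l$. The resulting unit vectors are $s$-sparse and satisfy $\|Du\|_1\le2\sqrt{a/l}\le2\sqrt H$. They form a separated subset of $U$ of log-cardinality at least $c\sqrt{sH}\log(ep/s)$.

Second, in each nonzero block choose an endpoint that is a jump. For each $i\ge0$ with $4^i<m_j$, take the normalized indicator of the $4^i$ coordinates of the block nearest that endpoint, with the sign that reduces the jump. For a nonextremal nonzero block of length one, take its indicator. Call these vectors $g_1,\dots,g_M$. They are supported on $\mathcal S$, they satisfy $F_2(g_i)=0$, and
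$$M+|\mathcal E|\ge c\sum_{j\text{ nonzero}}\log(em_j).$$
Their Gram matrix is block diagonal with entries $2^{-|i-i'|}$, so its eigenvalues lie in $[1/3,3]$. If $M\ge1$, take the vectors $(3M)^{-1/2}\sum_iz_ig_i$ with $z$ in a Varshamov–Gilbert subset of $\{0,1\}^M$. They form a $c$-separated subset of $U$ of log-cardinality at least $cM$.

Since $|\mathcal E|\le\sqrt{sH}$, one of the two families has log-cardinality at least $cd_F$. Discarding points if necessary gives $\mathcal P$.

*(iii) Conclusion.* Put $Z=\max_{u\in\mathcal P}\langle\varepsilon,X(u_0+u)\rangle/n$. A difference of two points of $\mathcal P$ is $2s$-sparse, so Condition 3.2 applies on its $s$ largest coordinates. The vectors $Xu$ are thus $c\sqrt n$-separated, and $\|Xu\|_\infty\le\sqrt s$. Bernoulli minoration and $n\ge sd_F$ give $\mathbb EZ\ge c\nu\sqrt{d_F/n}$. Hoeffding's inequality and a union bound give $\mathbb EZ^2\le C\nu^2d_F/n$. By the Paley–Zygmund inequality, $Z\ge c\nu\sqrt{d_F/n}$ with probability at least $c$. This event does not depend on the tuning.

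Let $\Delta=\check\beta-\beta^*$. If $\|\Delta\|_\infty\ge\frac\nu2\sqrt{d_F/n}$, we are done. Otherwise the nonzero entries and jumps of $\beta^*$ keep their signs in $\check\beta$. The directional derivatives of the penalties at $\check\beta$ are then at most $F_1$ and $F_2$. Optimality and (A6) give
$$\langle\psi_\tau(\varepsilon-X\Delta),Xw\rangle\le0\quad\text{for all }w\in u_0+\mathcal P.$$
Put $\varsigma=\min(1,\tau/\nu)$. Since $\varepsilon_i=\pm\nu$, we have $\psi_\tau(\varepsilon_i)=\varsigma\varepsilon_i$ and $|\psi_\tau(\varepsilon_i-x)-\psi_\tau(\varepsilon_i)|\le2\varsigma|x|$ for all $x$. Indeed, when $\tau<\nu$, the largest secant slope from $\pm\nu$ is $2\tau/(\nu+\tau)$. Taking the $w$ that attains $Z$, we get
$$Z\le2\|X\Delta\|_n\|Xw\|_n\le C\|X\Delta\|_n.\qquad∎$$
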